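# SOLUTION SETS OF THE LAGRANGIAN VECTOR DUAL W.R.T. RELATIVELY SOLID CONVEX CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets occur as solution sets of Jahn's Lagrangian dual of a vector optimization problem ordered by a relatively solid convex cone. We consider problems with a closed convex upper image and no scalar duality gap, and we prescribe the section of the upper image by a subspace $F$ in which the span of the cone has finite codimension. Let $\kappa$ be the codimension of $F$ plus the dimension of the constraint space. The possible sets of weakly maximal dual solutions in $F$ are exactly the contact sets of $\sigma$-compact, Souslin, or arbitrary families of valid inequalities, according as $\kappa$ is finite and positive, countably infinite, or at least the cardinality of the section. For closed finite-dimensional cones, we obtain the same classification for maximal dual solutions. If the properly minimal frontier of the section contains no segment, the three classes are its $F_\sigma$ subsets, its analytic subsets, and all its subsets. For such cones in spaces of countably infinite dimension, we also iterate the algebraic closure in Benson's definition of proper minimality. The iteration reaches the classical Henig properly minimal set of a closed convex upper image in countably many steps if and only if that set is Borel, which it need not be.

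**Keywords.** Vector optimization, Lagrangian duality, relatively solid convex cones, proper minimality, analytic sets

**Mathematics Subject Classification.** 90C29, 90C48, 49N15, 52A05, 03E15

## 1. INTRODUCTION

A dual problem is useful because its solutions certify solutions of the primal problem. In vector optimization there is a whole frontier to be certified, and the dual problem may reach one part of it and miss another.

We study the Lagrangian dual of Jahn [9] (see also [3]), as extended by Günther, Khazayel and Tammer [6] to real linear spaces and to cones $K$ that need not be solid or pointed. Their converse duality theorem shows that every dual solution solves the primal problem if the upper image $A$ is closed and convex and the scalarized problems are normal. For the opposite direction they assume that the scalarized problems are stable. For weak minimality and for the extended Henig concept of [7], they also assume $\bar y+\operatorname{icor}K\subseteq\operatorname{icor}A$.

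We ask what remains when these additional assumptions are dropped: *which parts of a given frontier can be the solution set of the dual problem?* The answer is governed by one cardinal $\kappa$, which counts the constraints and the directions transversal to the prescribed section of $A$ in the same way.

- Theorem 4.3 determines all possibilities when $\kappa$ is finite, countably infinite, or at least the cardinality of the section. For example, in a convex bicriteria problem whose frontier is a quarter circle, finitely many constraints produce exactly the $F_\sigma$ subsets of the open arc. A constraint space of countably infinite dimension produces exactly its analytic subsets.
- Let $K$ be closed and pointed, of infinite codimension, and admit a strictly positive functional. Then every analytic subset of $\mathbb R^n$ is homeomorphic to the entire dual solution set of a stable convex problem (Corollary 4.2).
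- For closed finite-dimensional cones in countably infinite dimension, Theorem 4.4 describes the dual solutions of stable problems by a transfinite version of Benson's condition. It also shows that no countable stage suffices in general.

To our knowledge, this inverse problem has not been treated before. Three lines of work are closest to it.

- Classical theorems give density [2] and connectedness [15] properties of efficient sets of convex problems in finite dimension. Outside Banach spaces, support points and subgradients may be entirely absent (Klee [13], Brøndsted and Rockafellar [4]). We determine the possibilities between these extremes. Destroying subgradients by square roots, as we do below, is a classical device.
- The descriptive complexity of exposed points was studied by Choquet, Corson and Klee [5] and by Holický and Keleti [8]. Kaufman [10] showed that sets of norm attaining functionals can be non-Borel. Recently, Ma and Sun [14] prescribed the dimensions of the solution sets of perturbed convex problems. Here the sets themselves are prescribed.
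- Adán and Novo [1] formulated Benson's proper efficiency with one algebraic closure. It is known from work of Nikodým and Klee that the algebraic closure of a convex set may have to be iterated transfinitely (see [12]). Our use of trees and ranks in this context follows standard methods of descriptive set theory [11].

## 2. PRELIMINARIES

Let $E$ and $V$ be real linear spaces with algebraic duals $E'$ and $V'$. Primal spaces carry the convex core topology $\tau_c$, the finest locally convex topology. Spaces of linear or affine functions carry the topology of pointwise convergence. We write $\operatorname{cor}$, $\operatorname{icor}$ and $\operatorname{acl}$ for the core, the intrinsic core and the algebraic closure, and $\mathfrak c:=2^{\aleph_0}$.

Throughout, $K\subseteq E$ is a convex cone with $K\ne\ell(K):=K\cap(-K)$ and $\operatorname{icor}K\neq\emptyset$. Put $L:=K-K$ and fix $e\in\operatorname{icor}K$. For every $z\in L$ there is $t>0$ with $te\pm z\in K$. Hence the dual cone $K^+$ satisfies
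$$K^+\setminus\ell(K^+)=\{k'\in K^+\mid k'(e)>0\}.$$
This set contains $K^{\&}:=\{k'\in E'\mid k'>0\text{ on }K\setminus\ell(K)\}$.

If $K$ is finite-dimensional and closed, there is a compact convex set $\Delta$ with
$$K\setminus\ell(K)=(0,\infty)\cdot\Delta+\ell(K).\tag{2.1}$$
Indeed, take the convex hull of the unit vectors of $K$ orthogonal to $\ell(K)$. Separating $\Delta$ from $\ell(K)$ shows that $K^{\&}\ne\emptyset$ in this case.

The primal problem is
$$f(x)\to\min\ \text{w.r.t. }K,\qquad x\in\Omega:=\{x\in\widehat\Omega\mid g(x)\in-C\}\ne\emptyset.\tag{P}$$
Here $\widehat\Omega$ is a convex subset of a linear space $X$, $f:X\to E$, $g:\widehat\Omega\to V$, and $C\subseteq V$ is a convex cone. The upper image is $A:=f[\Omega]+K$. The dual feasible sets are
$$\Psi^1:=\{y\in E\mid\exists k'\in K^{\&},\,c'\in C^+:\ k'\circ f+c'\circ g\ge k'(y)\text{ on }\widehat\Omega\}$$
and $\Psi^2$, which is defined in the same way with $k'\in K^+\setminus\ell(K^+)$. The dual problems $\mathscr D_1$ and $\mathscr D_2$ have the solution sets
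$$S_1:=\{y\in\Psi^1\mid(y+(K\setminus\ell(K)))\cap\Psi^1=\emptyset\},$$
$$S_2:=\{y\in\Psi^2\mid(y+\operatorname{icor}K)\cap\Psi^2=\emptyset\}.$$

We use two regularity conditions from [6]:

- (R2): $\inf_\Omega k'\circ f=\sup_{c'\in C^+}\inf_{\widehat\Omega}(k'\circ f+c'\circ g)$ for all $k'\in K^+\setminus\ell(K^+)$.
- (R4): (R2) holds and the suprema are attained.

We call (P) **admissible** if $A$ is convex and $\tau_c$-closed and (R2) holds.

A point $y\in A$ belongs to $\operatorname{PMIN}(A,K)$ if it is minimal in $A$ w.r.t. some convex cone $D\ne\ell(D)$ with $K\setminus\ell(K)\subseteq\operatorname{icor}D$. Requiring $K\setminus\ell(K)\subseteq\operatorname{cor}D$ instead gives the classical Henig set $\operatorname{PMIN}_c(A,K)$.

**Proposition 2.1** ([6, Th. 4.2–4.4 and 4.6]). *Let (P) be admissible. Then:*

1° $S_1=A\cap\Psi^1$ *and* $S_2=A\cap\Psi^2$. *In particular,* $S_1\subseteq S_2$.

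2° *If (R4) holds, then*
$$S_1=\bigcup_{k'\in K^{\&}}\operatorname{argmin}_Ak'=\operatorname{PMIN}_c(A,K),\qquad S_2=\bigcup_{k'\in K^+\setminus\ell(K^+)}\operatorname{argmin}_Ak'.$$

A subset of a topological space $H$ is called **Souslin** if it is the projection of a closed subset of $H\times\mathbb R^{\mathbb N}$. If $H$ is closed in a Euclidean space, these are the analytic sets. We use their standard permanence properties and the existence of non-Borel analytic subsets of $\mathbb R$ [11, Sec. 14]. In a Hausdorff space, the intersection of a Souslin set with a union of compact sets $R_1,R_2,\dots$ is Souslin: use the index $n$ of $R_n$ as an extra coordinate.

## 3. VALID INEQUALITIES AND THEIR LIFTING

**3.1. Valid inequalities.** Fix a subspace $F$ with
$$L\subseteq F\subseteq E,\qquad\dim F/L<\infty,$$
and a nonempty, convex, $\tau_c$-closed set $B\subseteq F$ with $B+K=B$. Denote the linear part of an affine function $a$ by $a'$, and put
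$$\mathcal H:=\{a:F\to\mathbb R\text{ affine}\mid a\ge0\text{ on }B,\ a'(e)=1\},$$
$$\mathcal H^{\&}:=\{a\in\mathcal H\mid a'>0\text{ on }K\setminus\ell(K)\}.$$
Since $B+K=B$, we have $a'\ge0$ on $K$ for all $a\in\mathcal H$. We assume $\mathcal H\ne\emptyset$, as otherwise no admissible problem with $A\cap F=B$ has a dual solution in $F$. The **contact set** of $T\subseteq\mathcal H$ is
$$Z(T):=\{y\in B\mid a(y)=0\text{ for some }a\in T\}.$$

**Lemma 3.1.** *The following assertions hold:*

1° $B=\{z\in F\mid a(z)\ge0\text{ for all }a\in\mathcal H\}$.

2° *There is a continuous function $\nu:\mathcal H\to\mathbb R_+$ with compact sublevel sets.*

3° *If $K$ is finite-dimensional and closed, then $\mathcal H^{\&}$ is $\sigma$-compact.*

*Proof.* 1° Let $z\in F\setminus B$. By separation there is an affine function $b$ with $b\ge0$ on $B$ and $b(z)<0$. Necessarily $b'(e)\ge0$. For $a\in\mathcal H$ and small $\varepsilon>0$, a positive multiple of $b+\varepsilon a$ belongs to $\mathcal H$ and is negative at $z$.

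2° Let $z_1,\dots,z_d$ span a complement of $L$ in $F$, and put $\nu(a):=|a(0)|+\sum_j|a'(z_j)|$. If $te\pm z\in K$, then $|a'(z)|\le t$ for all $a\in\mathcal H$. So the sublevel sets of $\nu$ are pointwise bounded and closed in $\mathbb R^F$. Tychonoff's theorem applies.

3° By (2.1), $\mathcal H^{\&}$ is the union of the compact sets $\{a\in\mathcal H\mid\nu(a)\le n,\ a'\ge1/n\text{ on }\Delta\}$. □

**3.2. The lifting.** Let $U\ne\{0\}$ be a linear space with basis $(u^i)_{i\in I}$ and coordinates $u_i$. Put
$$U_+:=\{u\mid u_i\ge0\text{ for all }i\},\qquad\|u\|:=\sum_i|u_i|,\qquad\mathbf 1(u):=\sum_iu_i.$$
The next result embeds $B$ in a larger convex set whose supporting hyperplanes touch $B$ only in a prescribed contact set.

**Proposition 3.1.** *Let $T\subseteq\mathcal H$, and assume one of the following:*

(a) *$T$ is $\sigma$-compact;*

(b) *$T$ is Souslin and $\dim U\ge\aleph_0$;*

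(c) *$\dim U\ge\operatorname{card}B$.*

*Then there is a convex, $\tau_c$-closed set $\widetilde A\subseteq F\times U_+$ with $\widetilde A+(K\times\{0\})=\widetilde A$ and the following properties:*

1° *$(z,0)\in\widetilde A$ if and only if $z\in B$. Moreover, $z+(\sqrt{\|u\|}+\|u\|)e\in B$ for all $(z,u)\in\widetilde A$.*

2° *For every $a\in T$ there is $\mu\in(U_+)^+$ such that $a(z)+\mu(u)\ge0$ on $\widetilde A$.*

3° *If a linear functional $p$ with $p(e,0)=1$ attains its minimum over $\widetilde A$ at $(y,0)$, then $y\in Z(T)$.*

4° *If $\dim U$ is infinite, no such functional attains its minimum over $\widetilde A$ at a point $(z,u)$ with $u\ne0$.*

*Proof.* If $I$ is infinite, we may assume $\{0,1,2,\dots\}\subseteq I$.

*Step 1.* We construct a set $G\subseteq T\times(U_+)^+$ that projects onto $T$ and has the following property.

$(*)$ For all $y\in B\setminus Z(T)$ and $\mu\in U'$ there are $w\in U_+\setminus\{0\}$ and $\delta>0$ such that $\mu(w)<1$ and every $(a,\beta)\in G$ satisfies $\beta(w)\ge1$ or $a(y)\ge\delta$.

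Notice that $a(y)>0$ for all $a\in T$ and $y\in B\setminus Z(T)$.

*Case (a).* Write $T=\bigcup_{n\ge1}T_n$ with $T_n$ compact, and put $G:=\{(a,n\mathbf 1)\mid n\ge1,\ a\in T_n\}$. Given $y$ and $\mu$, take a basis vector $u^i$, a positive integer $N>\mu(u^i)$, and $w:=u^i/N$. If $(a,\beta)\in G$ and $\beta(w)<1$, then $a\in T_1\cup\dots\cup T_N$. On this compact set, $a\mapsto a(y)$ has a positive lower bound $\delta$.

*Case (b).* Let $T$ be the projection of a closed set $\Gamma\subseteq\mathcal H\times\mathbb R^{\mathbb N}$. For each $(a,\gamma)\in\Gamma$, put into $G$ the pair $(a,\beta)$ with
$$\beta(u^0):=\nu(a),\qquad\beta(u^i):=|\gamma_i|\quad(i=1,2,\dots),$$
and $\beta=0$ on the other basis vectors. Given $y$ and $\mu$, let $N_i:=2^{i+2}(1+|\mu(u^i)|)$ for $i=0,1,\dots$. We claim that, for some $n\ge1$,
$$(a,\gamma)\in\Gamma,\quad\nu(a)\le N_0,\quad|\gamma_i|\le N_i\ (1\le i\le n)\quad\Longrightarrow\quad a(y)\ge1/n.\tag{3.1}$$
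Otherwise, choose a counterexample $(a_n,\gamma^n)$ for each $n$. The $a_n$ lie in a compact set, and for each $i$ the sequence $(\gamma_i^n)_n$ is bounded. Hence $(a_n,\gamma^n)$ has a cluster point $(a,\gamma)\in\Gamma$. Then $a\in T$ and $a(y)=0$, a contradiction.

For $n$ as in (3.1), put $w:=\sum_{i=0}^nu^i/N_i$ and $\delta:=1/n$. Then $\mu(w)\le1/2$. If $\beta(w)<1$, then $\beta(u^i)<N_i$ for $0\le i\le n$, and (3.1) gives $a(y)\ge\delta$.

*Case (c).* Choose distinct basis vectors $u^{(y)}$ for $y\in B\setminus Z(T)$. For each $a\in T$, put into $G$ the pair $(a,\beta)$ with $\beta(u^{(y)}):=1/a(y)$ and $\beta=0$ on the other basis vectors. Given $y$ and $\mu$, take $w:=\delta u^{(y)}$ with $\delta>0$ so small that $\mu(w)<1$. Then $\beta(w)<1$ means $a(y)>\delta$.

*Step 2.* If $I$ is finite, put $\psi:=0$. Otherwise, put
$$\psi(u):=\sum_{j\ge1}2^{-j}\sqrt{u_j\|u\|}\qquad(u\in U_+).$$
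The function $\psi$ is concave and $\|\cdot\|$-continuous on $U_+$, and $0\le\psi(u)\le\|u\|$. Let $\widetilde A$ consist of all $(z,u)\in F\times U_+$ with
$$a(z)+\beta(u)+\psi(u)\ge0\quad\text{for all }(a,\beta)\in G,\tag{3.2}$$
$$a(z)+\sqrt{\|u\|}+\psi(u)\ge0\quad\text{for all }a\in\mathcal H.\tag{3.3}$$
The left-hand sides are concave and $\tau_c$-continuous on $F\times U_+$, and they do not decrease when an element of $K$ is added to $z$. So $\widetilde A$ is convex, $\tau_c$-closed and invariant under addition of $K\times\{0\}$. Assertion 1° follows from Lemma 3.1 (1°). Assertion 2° follows from (3.2) with $\mu:=\beta+\mathbf 1$.

For 3°, suppose that $y\in B\setminus Z(T)$, and apply $(*)$ to $\mu:=p(0,\cdot)$. For $0<\varepsilon\le\min\{\delta,\|w\|\}$, the point $(y-\varepsilon e,\varepsilon w)$ satisfies (3.2) by the alternative in $(*)$. It satisfies (3.3) because $\sqrt{\varepsilon\|w\|}\ge\varepsilon$. The value of $p$ at this point is $p(y,0)+\varepsilon(\mu(w)-1)<p(y,0)$, so $(y,0)$ is not a minimizer.

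For 4°, let $(z,u)\in\widetilde A$ with $u\ne0$. Choose $j\ge1$ with $u_j=0$, and put $c:=2^{-j}\sqrt{\|u\|}>0$. For $t>0$ we have $\psi(u+tu^j)\ge\psi(u)+c\sqrt t$. Therefore
$$(z-c\sqrt t\,e,\ u+tu^j)\in\widetilde A.$$
The value of $p$ at this point is $p(z,u)-c\sqrt t+t\,p(0,u^j)$, which is less than $p(z,u)$ for small $t$. □

## 4. SOLUTION SETS OF THE DUAL VECTOR PROBLEMS

We keep $E,K,V,F,B$ fixed and define the cardinal
$$\kappa:=\dim E/F+\dim V.$$

**4.1. Necessary conditions.**

**Theorem 4.1.** *Let (P) be admissible with $A\cap F=B$. Then there is $T\subseteq\mathcal H$ such that*
$$S_2\cap F=Z(T),\qquad S_1\cap F=Z(T\cap\mathcal H^{\&}).\tag{4.1}$$
*More precisely:*

1° *$T$ can be chosen as the projection of a closed subset of $\mathcal H\times\mathbb R^\kappa$.*

2° *If (R4) holds and $\operatorname{icor}A\neq\emptyset$, then $T$ can be chosen $\sigma$-compact, whatever $\kappa$ is.*

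*Proof.* 1° Write $E=F\oplus M$ and $f=f_F+f_M$. Let $\Gamma$ consist of all $(a,m',c')\in\mathcal H\times M'\times C^+$ with
$$a(f_F(x))+m'(f_M(x))+c'(g(x))\ge0\quad\text{for all }x\in\widehat\Omega.$$
This set is closed in $\mathcal H\times M'\times V'\cong\mathcal H\times\mathbb R^\kappa$. Let $T$ be its projection.

Let $y\in S_2\cap F$. By Proposition 2.1, $y\in B\cap\Psi^2$. Take corresponding multipliers $k',c'$, scaled so that $k'(e)=1$. Since $c'\circ g\le0$ on $\Omega$, we have $k'\ge k'(y)$ on $A$. Thus $a:=k'|_F-k'(y)$ belongs to $\mathcal H$ and vanishes at $y$, and $(a,k'|_M,c')\in\Gamma$.

Conversely, let $(a,m',c')\in\Gamma$ and $y\in B$ with $a(y)=0$. Then $k':=a'\oplus m'$ and $c'$ show that $y\in\Psi^2$, so $y\in S_2$. In both directions, $k'\in K^{\&}$ if and only if $a\in\mathcal H^{\&}$. This proves (4.1).

2° Let $y_0\in\operatorname{icor}A$, and let $\mathcal N$ be the set of affine functions on $\operatorname{aff}A$ that are nonnegative on $A$. For $z\in\operatorname{aff}A$ there is $t>0$ with $y_0\pm t(z-y_0)\in A$. Hence $|b(z)-b(y_0)|\le b(y_0)/t$ for all $b\in\mathcal N$, and $\mathcal N$ is $\sigma$-compact. So is
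$$T:=\{a\in\mathcal H\mid\exists b\in\mathcal N:\ a=b\text{ on }F\cap\operatorname{aff}A\}.$$
Since $F\cap\operatorname{aff}A\ne\emptyset$, such $a$ and $b$ have a common affine extension to $E$. Thus $T$ consists of those $a\in\mathcal H$ that have an affine extension which is nonnegative on $A$. Now (4.1) follows from Proposition 2.1 (2°). □

**4.2. Realization.**

**Theorem 4.2.** *Let $U$ be either a complement of $F$ in $E$ or the space $V$. Assume that $U\ne\{0\}$ and that $U$ and $T\subseteq\mathcal H$ satisfy (a), (b) or (c) of Proposition 3.1. Then there is an admissible problem with linear $f$ and $g$ such that*
$$A\cap F=B,\qquad S_2\cap F=Z(T).$$
*If $T\subseteq\mathcal H^{\&}$, then also $S_1\cap F=Z(T)$. In addition:*

1° *If $U$ is a complement of $F$, the problem satisfies (R4). If, moreover, $\dim U$ is infinite, then $S_2\subseteq F$.*

2° *If $U=V$, then $A=B$, and hence $S_2\subseteq F$.*

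*Proof.* Let $\widetilde A$ be given by Proposition 3.1.

1° Identify $E$ with $F\times U$. Take $X:=E$, $\widehat\Omega:=\widetilde A$, $f:=\operatorname{id}_E$, $g:=0$ and $C:=\{0\}$. Then $A=\widetilde A$, and (R4) holds with $c'=0$. All claims follow from Proposition 2.1 (2°) and Proposition 3.1.

2° Take $X:=F\times V$, $\widehat\Omega:=\widetilde A$, $f(z,u):=z$, $g(z,u):=u$ and $C:=U_+$. Then $\Omega=B\times\{0\}$ and $A=B$.

To verify (R2), let $k'\in K^+$ with $k'(e)=1$ and put $\sigma:=\inf_Bk'$. If $\sigma=-\infty$, weak duality suffices. Otherwise, put $c':=(n+1)\mathbf 1$ for $n\ge1$. By Proposition 3.1 (1°),
$$k'(z)+c'(u)\ge\sigma-\sqrt{\|u\|}+n\|u\|\ge\sigma-\frac1{4n}\quad\text{for all }(z,u)\in\widetilde A.$$
Letting $n\to\infty$ gives (R2).

If $y\in B\cap\Psi^2$ has multipliers $k',c'$ with $k'(e)=1$, then $(y,0)$ minimizes $k'(z)+c'(u)$ over $\widetilde A$. Hence $y\in Z(T)$. Conversely, let $a\in T$ vanish at $y\in B$. Extend $a'$ to $k'\in E'$ and take $c':=\mu$ from Proposition 3.1 (2°). These multipliers show that $y\in\Psi^2$, and that $y\in\Psi^1$ if $a\in\mathcal H^{\&}$. Proposition 2.1 (1°) completes the proof. □

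**4.3. Main theorem.** We call $W\subseteq F$ **realizable for $\mathscr D_i$** if $W=S_i\cap F$ for some admissible problem with $A\cap F=B$.

**Theorem 4.3.** *The sets realizable for $\mathscr D_2$ are exactly the contact sets $Z(T)$, where*

1° *$T=\mathcal H$, if $\kappa=0$;*

2° *$T$ is a $\sigma$-compact subset of $\mathcal H$, if $1\le\kappa<\aleph_0$;*

3° *$T$ is a Souslin subset of $\mathcal H$, if $\kappa=\aleph_0$;*

4° *$T$ is any subset of $\mathcal H$, if $\kappa\ge\operatorname{card}B$.*

*The same holds for $\mathscr D_1$ with $T=\mathcal H^{\&}$ in 1° and $T\subseteq\mathcal H^{\&}$ in 2°–4°, provided that in 2° and 3° the set $\mathcal H^{\&}$ is $\sigma$-compact. This proviso holds if $K$ is finite-dimensional and closed.*

*Proof.* If $\kappa=0$, then $A=B$ and (R4) holds trivially, so 1° is Proposition 2.1 (2°).

In the other cases, necessity follows from Theorem 4.1 (1°). For finite $\kappa$, we use that $\mathcal H\times\mathbb R^\kappa$ is $\sigma$-compact. For $\mathscr D_1$, we also use that $\sigma$-compact sets and Souslin sets are stable under intersection with a $\sigma$-compact set.

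Sufficiency follows from Theorem 4.2. Indeed, one of the spaces $E/F$ and $V$ is nonzero, and one of them has dimension $\kappa$ if $\kappa$ is infinite. The last statement is Lemma 3.1 (3°). □

In finite dimension, the answer can be expressed through $W$ itself. We call $Z(\mathcal H^{\&})$ the **properly minimal frontier** of $B$, and the sets $Z(\{a\})$, $a\in\mathcal H^{\&}$, its **exposed faces**.

**Corollary 4.1.** *Let $F$ be finite-dimensional and $K$ closed. Then:*

1° *For $\kappa=\aleph_0$, a set is realizable for $\mathscr D_1$ if and only if it is analytic and a union of exposed faces of the properly minimal frontier.*

2° *Suppose that this frontier contains no line segment. Then the sets realizable for $\mathscr D_1$ are its $F_\sigma$ subsets if $1\le\kappa<\aleph_0$, its analytic subsets if $\kappa=\aleph_0$, and all its subsets if $\kappa\ge\mathfrak c$.*

*Proof.* The set $J:=\{(a,y)\in\mathcal H^{\&}\times B\mid a(y)=0\}$ is $\sigma$-compact. For $T\subseteq\mathcal H^{\&}$, the set $Z(T)$ is a projection of $J\cap(T\times F)$. It is therefore $\sigma$-compact or analytic whenever $T$ is. With Theorem 4.3, this gives necessity in both assertions.

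1° Let $J_0$ consist of the pairs $(a,y)\in J$ for which there is $n\ge1$ such that
$$y+(y-z)/n\in B\quad\text{for all }z\in Z(\{a\})\text{ with }|z-y|\le1.$$
For fixed $n$, the pairs violating this condition form a projection of a $\sigma$-compact set. Hence $J_0$ is Borel. It contains $(a,y)\in J$ whenever $y$ is a relative interior point of $Z(\{a\})$.

If $(a,y)\in J_0$ and $b\in\mathcal H$ vanishes at $y$, then $0\le b(y+(y-z)/n)=-b(z)/n$ for all $z$ as above. Thus $b$ vanishes on $Z(\{a\})$.

Now let $W$ be an analytic union of exposed faces, and let $T$ be the projection of $J_0\cap(\mathcal H\times W)$ to $\mathcal H$. Then $T$ is analytic. If $(a,y)\in J_0$ and $y\in W$, then $y$ lies in a face $Z(\{b\})\subseteq W$, and so $Z(\{a\})\subseteq W$. Conversely, every nonempty exposed face contained in $W$ has a relative interior point, so it is contained in $Z(T)$. Hence $W=Z(T)$.

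2° Every exposed face has at most one point. So each subset $W$ of the frontier equals $Z(T)$, where $T$ is the projection of $J\cap(\mathcal H\times W)$. This set $T$ is $\sigma$-compact or analytic whenever $W$ is. □

The next result concerns the entire dual solution set. It also shows how far apart the two Henig concepts can be.

**Corollary 4.2.** *Let $K$ be algebraically closed, $K^{\&}\ne\emptyset$, and $\dim E/L$ infinite. Identify $L\times\mathbb R^n$ with a subspace of $E$. For every analytic set $\Xi\subseteq\mathbb R^n$ there is an admissible problem satisfying (R4) such that*
$$\operatorname{PMIN}_c(A,K)=S_1=S_2=\{(|x|^2e,x)\mid x\in\Xi\}+\ell(K),$$
*whereas $(|x|^2e,x)\in\operatorname{PMIN}(A,K)$ for all $x\in\mathbb R^n$.*

*Proof.* Take $F:=L\times\mathbb R^n$ and $B:=\{(z,x)\mid z-|x|^2e\in K\}$. A relatively solid, algebraically closed convex set is $\tau_c$-closed. Hence $K$ and $B$ are $\tau_c$-closed, and $B$ is convex. Fix $k'\in K^{\&}$ with $k'(e)=1$. For $\xi\in\mathbb R^n$, put
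$$a_\xi(z,x):=k'(z)-2\langle\xi,x\rangle+|\xi|^2=k'(z-|x|^2e)+|x-\xi|^2.$$
Then $a_\xi\in\mathcal H^{\&}$ and $Z(\{a_\xi\})=(|\xi|^2e,\xi)+\ell(K)$. The map $\xi\mapsto a_\xi$ is a homeomorphism onto a closed subset of $\mathcal H$, so $T:=\{a_\xi\mid\xi\in\Xi\}$ is Souslin. Theorem 4.2 (1°) and Proposition 2.1 give the displayed formula.

The cone $D:=\{z\in L\mid k'(z)\ge0\}$ satisfies
$$K\setminus\ell(K)\subseteq\operatorname{icor}D=D\setminus\ell(D).$$
If $z\in L$ and $(|x|^2e-z,x)\in A$, then $-z\in K$, and so $z\notin D\setminus\ell(D)$. Thus $(|x|^2e,x)$ is minimal in $A$ w.r.t. $D$. □

**4.4. Benson's condition and its iterates.** In this subsection, $\dim E=\aleph_0$, the cone $K$ is finite-dimensional and closed, and (P) is admissible and satisfies (R4). A subset of $E$ is called Borel if its intersection with every finite-dimensional subspace is Borel.

For $y\in A$ and countable ordinals, define the convex cones
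$$Q_0(y):=\mathbb R_+(A-y),\qquad Q_{\alpha+1}(y):=\operatorname{acl}Q_\alpha(y),$$
with $Q_\lambda(y):=\bigcup_{\alpha<\lambda}Q_\alpha(y)$ at limit ordinals. Put
$$\operatorname{Ben}_\alpha:=\{y\in A\mid Q_\alpha(y)\cap(-K)\subseteq\ell(K)\}.$$
Thus $\operatorname{Ben}_0$ is the set of minimal elements of $A$. For pointed $K$, the set $\operatorname{Ben}_1$ corresponds to the Benson concept of [1].

**Theorem 4.4.** *Under these assumptions:*

1° $S_1=\operatorname{PMIN}_c(A,K)=\bigcap_{\alpha<\omega_1}\operatorname{Ben}_\alpha$.

2° *$S_1=\operatorname{Ben}_\alpha$ for some countable $\alpha$ if and only if $S_1$ is Borel.*

3° *For every such $E$ and $K$, there is one such problem with $S_1\ne\operatorname{Ben}_\alpha$ for all countable $\alpha$.*

*Proof.* Fix an inner product on $E$ and finite-dimensional subspaces $L\subseteq E_0\subset E_1\subset\cdots$ with union $E$. Let $\mathbb B_m$ be the closed unit ball of $E_m$. For every convex set $Q$,
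$$\operatorname{acl}Q=\bigcup_m\operatorname{cl}(Q\cap E_m).\tag{4.2}$$
Since $K\subseteq Q_\alpha(y)$, formula (2.1) shows that $y\in\operatorname{Ben}_\alpha$ if and only if $Q_\alpha(y)\cap(-\Delta)=\emptyset$. If $y$ minimizes $k'\in K^{\&}$ over $A$, then $k'\ge0$ on every $Q_\alpha(y)$. Hence $S_1\subseteq\operatorname{Ben}_\alpha$ for all $\alpha$.

*Step 1: each $\operatorname{Ben}_\alpha$ is Borel.* We show by induction that $\{y\in A\mid Q_\alpha(y)\cap R\ne\emptyset\}$ is Borel for every $n$ and every compact $R\subseteq E_n$. For $\alpha=0$, this set is $A\cap\bigcup_{j\ge1}(A-R/j)$. By (4.2) and compactness,
$$Q_{\alpha+1}(y)\cap R\ne\emptyset\iff\exists m\ge n\ \forall j\ge1:\ Q_\alpha(y)\cap(R+\mathbb B_m/j)\ne\emptyset.$$
At limit ordinals we take a countable union. Now choose $R=-\Delta$.

*Step 2: a tree.* Let $y\in A\cap E_0$. Call $p\in E_n'$ a *witness* for a sequence $(N_0,\dots,N_n)$ of positive integers if
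$$p\ge p(y)\text{ on }A\cap E_n,\qquad p>1\text{ on }\Delta,\qquad\|p|_{E_i}\|<N_i\quad(0\le i\le n).\tag{4.3}$$
The sequences that have a witness, together with the empty sequence, form a tree $\mathcal T_y$. For a fixed sequence, the pairs $(y,p)$ satisfying (4.3) form a $\sigma$-compact set. So $y\mapsto\mathcal T_y$ is Borel.

If $\mathcal T_y$ has an infinite branch, a diagonal subsequence of the witnesses along it converges on each $E_i$. The limit $k'$ is minimized over $A$ at $y$ and satisfies $k'\ge1$ on $\Delta$. Thus $k'\in K^{\&}$ and $y\in S_1$. Consequently, $\mathcal T_y$ is well-founded for $y\notin S_1$, and its root then has a countable rank $r(y)$.

*Step 3: a rank estimate.* Let $y\in(A\cap E_0)\setminus S_1$. We claim that a node $(N_0,\dots,N_n)$ has rank at least $\alpha$ if it has a witness $p$ that is nonnegative on $Q_\alpha(y)\cap E_n$.

We argue by induction on $\alpha$. Let $\beta<\alpha$ and $P:=\operatorname{cl}(Q_\beta(y)\cap E_{n+1})$. By (4.2), $p\ge0$ on $P\cap E_n$. By the bipolar theorem, $p$ is a limit of restrictions $q|_{E_n}$ of functionals $q\in E_{n+1}'$ that are nonnegative on $P$. The last two conditions in (4.3) are open. Hence one such $q$ is a witness for $(N_0,\dots,N_n,N_{n+1})$ with $N_{n+1}$ large. This node has rank at least $\beta$ by induction, which proves the claim.

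If $y\in\operatorname{Ben}_{\alpha+1}$, then the closed cone $\operatorname{cl}(Q_\alpha(y)\cap E_0)$ misses $-\Delta$. Strict separation gives a node $(N_0)$ to which the claim applies. Therefore
$$y\in\operatorname{Ben}_{\alpha+1}\quad\Longrightarrow\quad r(y)>\alpha.\tag{4.4}$$

*Step 4: conclusion.* Any point of $A$ can be included in $E_0$, so (4.4) proves 1°.

If $S_1$ is Borel, then $\{\mathcal T_y\mid y\in(A\cap E_0)\setminus S_1\}$ is an analytic set of well-founded trees. By the boundedness theorem [11, Th. 31.2], the ranks in such a set have a countable upper bound. So (4.4) gives a countable $\alpha$ with $\operatorname{Ben}_\alpha\cap E_0=S_1\cap E_0$. Repeat the argument with each $E_m$ in place of $E_0$, and take the supremum of the resulting ordinals. Together with Step 1, this proves 2°.

Finally, 3° follows from 2° and Corollary 4.2, applied to a non-Borel analytic set $\Xi\subseteq\mathbb R$. □

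**Example 4.1.** Let $E=F=\mathbb R^2$ and $K=\mathbb R^2_+$, and let $B$ be the sum of $K$ and the closed unit disc. The properly minimal frontier is the arc
$$\{-(\cos\theta,\sin\theta)\mid0<\theta<\pi/2\}.$$
All admissible problems with $A=B$ have the same minimal elements and no scalar duality gap.

With one inequality constraint, $S_1$ can be exactly the set of points with rational $\theta$. With finitely many constraints, it is never the set of points with irrational $\theta$, because that set is not $F_\sigma$. If $\dim V=\aleph_0$, this set does occur, and so do non-Borel sets.

The same alternatives hold for $S_1\cap F$ when $V=\{0\}$ and $K=\mathbb R^2_+\times\{0\}$ lies in a space of positive finite, respectively countably infinite, codimension over $F$.

**Remark 4.1.** Theorem 4.3 does not cover $\aleph_0<\kappa<\operatorname{card}B$. In this range the answer can depend on the axioms of set theory. Take $\dim V=\aleph_1$ in the bicriteria setting of Example 4.1. Under the continuum hypothesis, every subset of the arc is realizable. On the other hand, $\mathcal H\times\mathbb R^{\aleph_1}$ has at most $2^{\aleph_1}$ closed subsets. If $2^{\aleph_1}=\mathfrak c$, which is consistent with ZFC, then by Theorem 4.1 at most $\mathfrak c$ of the $2^{\mathfrak c}$ subsets of the arc are realizable.

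## 5. CONCLUSIONS

Under the hypotheses of converse duality, a non-solid ordering cone and a lack of stability have the same effect on the dual solutions in a prescribed section. For finite, countably infinite and sufficiently large $\kappa$, this effect is described exactly by $\sigma$-compact, Souslin and arbitrary families of valid inequalities. For stable problems, a relatively solid upper image reduces the possibilities to $\sigma$-compact families. Without this assumption, the classical Henig set of a closed convex upper image can be non-Borel, and then no countable iterate of Benson's condition describes it.

Two cases remain open. One is an exact description for the intermediate cardinals of Remark 4.1. The other is the classification for $\mathscr D_1$ with $1\le\kappa\le\aleph_0$ when $\mathcal H^{\&}$ is not $\sigma$-compact. There, Theorems 4.1 and 4.2 give a necessary condition and a sufficient condition, which we have not shown to coincide.
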